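\documentclass[11pt]{article}
\usepackage[margin=1.05in]{geometry}
\usepackage{amsmath,amssymb,amsthm,mathtools,bm,booktabs}
\usepackage[round]{natbib}
\usepackage[colorlinks,allcolors=blue]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}

\newcommand{\R}{\mathbb{R}}
\newcommand{\N}{\mathbb{N}}
\newcommand{\eps}{\varepsilon}
\newcommand{\bmx}{{\bm{x}}}
\newcommand{\bmu}{{\bm{u}}}
\newcommand{\bmv}{{\bm{v}}}
\newcommand{\bmz}{{\bm{z}}}
\newcommand{\bms}{{\bm{s}}}
\newcommand{\bmt}{{\bm{t}}}
\newcommand{\bmg}{{\bm{g}}}
\newcommand{\bmbeta}{{\bm{\beta}}}
\newcommand{\calL}{{\mathcal{L}}}
\newcommand{\bmcalL}{{\bm{\mathcal{L}}}}
\newcommand{\nn}[4]{\mathcal{NN}\{#1,\,#2;\ \R^{#3}\to\R^{#4}\}}

\title{A Short Proof of the Approximation Theorem for\\
Compositions of a Single Fixed-Size ReLU Network}
\author{Claude}
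\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Zhang, Lu, and Zhao showed that a fixed-size ReLU network $\bmg$, composed with itself $\mathcal{O}(r)$ times between two affine maps, can approximate any continuous function $f$ on $[0,1]^d$ within $6\sqrt d\,\omega_f(r^{-1/d})$. We give a short, self-contained proof that covers both their $L^p$ theorem and their uniform theorem with the original constants. Our block $\bmg$ is given by a closed formula. It walks through the cubes of a grid, one cube per composition, and keeps the running maximum of a rounded value of $f$ minus the distance from the input to the current cube. The proof needs no exceptional region, no median, no merging of blocks, and no simulation of a machine. It also yields more: $\bmg$ depends only on $d$, it has one hidden layer of $10d+13$ neurons, and $r+1$ compositions suffice.
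\end{abstract}

\section{Introduction}
\label{sec:intro}

Depth and parameter count usually grow together in the approximation theory of neural networks, because each new layer brings new weights. Parameter sharing separates the two, since one small block can be applied many times without storing more parameters. \citet{zlz} proved that such repetition is enough to approximate every continuous function at an explicit rate. The purpose of this paper is to give a simpler proof of their result.

We keep their notation. Let $\sigma(t)=\max\{t,0\}$ be the rectified linear unit (ReLU). The class $\nn{N}{L}{d_1}{d_2}$ consists of the maps computed by ReLU networks with at most $L$ hidden layers and at most $N$ neurons in each hidden layer. We write $\bmg^{\circ n}$ for the $n$-th iterate of $\bmg$. The modulus of continuity of $f\in C([0,1]^d)$ is
\[
\omega_f(\delta)\coloneqq\sup\big\{|f(\bmx)-f(\bmx')|:\ \bmx,\bmx'\in[0,1]^d,\ \|\bmx-\bmx'\|_2\le\delta\big\}.
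\]
The result in question is the following.

\begin{theorem}[Theorems 1.1 and 1.3 of \citealp{zlz}]
\label{thm:zlz}
Let $f\in C([0,1]^d)$ and $r\in\N^+$.
\begin{enumerate}
\item[\textup{(i)}] For each $p\in[1,\infty)$, there are $\bmg\in\nn{69d+48}{5}{5d+5}{5d+5}$ and affine maps $\bmcalL_1:\R^d\to\R^{5d+5}$ and $\calL_2:\R^{5d+5}\to\R$ with
\[
\big\|\calL_2\circ\bmg^{\circ(3r+1)}\circ\bmcalL_1-f\big\|_{L^p([0,1]^d)}\le 6\sqrt d\,\omega_f(r^{-1/d}).
\]
\item[\textup{(ii)}] For $\widetilde d=3^d(5d+4)-1$, there are $\bmg\in\nn{4^{d+5}d}{3+2d}{\widetilde d}{\widetilde d}$ and affine maps $\bmcalL_1:\R^d\to\R^{\widetilde d}$ and $\calL_2:\R^{\widetilde d}\to\R$ with
\[
\big|\calL_2\circ\bmg^{\circ(3r+2d-1)}\circ\bmcalL_1(\bmx)-f(\bmx)\big|\le 6\sqrt d\,\omega_f(r^{-1/d})
\quad\text{for all }\bmx\in[0,1]^d.
\]
\end{enumerate}
\end{theorem}

We obtain both parts from one stronger statement.

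\begin{theorem}
\label{thm:main}
For each $d\in\N^+$, there is a single block $\bmg\in\nn{10d+13}{1}{2d+4}{2d+4}$ with the following property. For every $f\in C([0,1]^d)$ and $r\in\N^+$, there are affine maps $\bmcalL_1:\R^d\to\R^{2d+4}$ and $\calL_2:\R^{2d+4}\to\R$ with
\[
\big|\calL_2\circ\bmg^{\circ n}\circ\bmcalL_1(\bmx)-f(\bmx)\big|\le 6\sqrt d\,\omega_f(r^{-1/d})
\]
for all $\bmx\in[0,1]^d$ and all integers $n\ge r+1$.
\end{theorem}

The block is displayed in Equation~\eqref{eq:g}. Its weights and biases are integers of absolute value at most $4$. Theorem~\ref{thm:zlz} follows by padding the state with zeros. Letting $r\to\infty$ also gives a version of Corollary 1.2 of \citet{zlz} in which one block replaces the union over all blocks of a given size.

\begin{corollary}
For the block $\bmg$ of Theorem~\ref{thm:main}, the functions $\calL_2\circ\bmg^{\circ n}\circ\bmcalL_1$, with $n\in\N^+$ and $\bmcalL_1,\calL_2$ affine, are dense in $C([0,1]^d)$, and hence in $L^p([0,1]^d)$ for $1\le p<\infty$.
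\end{corollary}

Let us indicate where the saving comes from. The original proof first computes the index of the grid cube containing $\bmx$ and then looks up a value for that index. These two tasks require two iterated blocks, which are merged by means of a clock and a selector. The index is a discontinuous function of $\bmx$, so the construction fails on a thin exceptional region. This region is handled by clipping for part (i), and by $d$ rounds of medians for part (ii), with a further merge each time. Altogether the argument uses an auxiliary theorem, three propositions, four lemmas, and a result imported from \citet{lu}.

Our network never locates $\bmx$. It visits every cube in a fixed order and takes a maximum of continuous functions of $\bmx$. The only numbers it rounds are independent of $\bmx$, and they stay away from the rounding thresholds. What remains to be checked is an upper and a lower bound for the maximum, together with one identity for the iteration.

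Section~\ref{sec:related} compares this argument with other known proofs and credits the ideas it uses. Section~\ref{sec:ideas} gives the construction and states the two propositions behind it, and Section~\ref{sec:conclusion} concludes. Complete proofs, which rely on no outside result, are in Appendices~\ref{app:main}--\ref{app:walk}.

\section{Related Work}
\label{sec:related}

We first review later results on networks with shared parameters. We then trace the older techniques on which our proof is built.

\subsection{Looped and Recurrent Networks}

\citet{bournez} iterate one ReLU network on an input that includes a code of the target function. \citet{abadie} approximate any continuous function on an interval by running one recurrent ReLU network for longer and longer. Their proof simulates a Turing machine equipped with neural units.

\citet{liang} determine the optimal rate for several looped blocks on Lipschitz and H\"older classes. With one block, they obtain the rate of Theorem~\ref{thm:zlz} on these classes in the uniform norm, with width linear in $d$. They decode rounded values along a path of adjacent cells, as we do. To control the error near cell boundaries, they run $2d+1$ shifted grids and take a median in a nonlinear output network.

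The closest work is that of \citet{huang}. Their Theorem 2 treats all continuous functions in the uniform norm with one recurrent layer of width $d+42$. They use an envelope of cones, a running maximum, and a stream of digits independent of $\bmx$, so the overall strategy of the present paper already appears there. On H\"older balls, their recurrent layer is also independent of the target. Their conclusion is stronger than ours in that one initial state serves all running times, and their layer is narrower for large $d$.

The difference lies in how the strategy is carried out. In their construction, the digits are instructions for a register machine with a rotating register array and a buffered readout. Each arithmetic operation costs $\mathcal{O}_d(1)$ steps, and the envelope is computed by a program for this machine. The stated error bound has an unspecified factor $C_d$, so it does not give the constants of Theorem~\ref{thm:zlz}. In our construction, each of $d+1$ coordinates has its own stream, and the digits are themselves the displacements of these coordinates. Every composition then does the same thing, and there is no machine to build or program to verify. Our contribution is this reduction of the strategy to one formula, together with an error estimate that recovers Theorem~\ref{thm:zlz} in full.

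Table~\ref{tab:compare} lists the resulting bounds. Our descriptions of the last two works follow the proof outlines in their main texts.

\begin{table}[ht]
\centering
\caption{Bounds for one repeated block. Here $h=r^{-1/d}$ and $M=\max\{1,\|f\|_\infty\}$. The third row concerns $1$-Lipschitz targets bounded by $1$ and uses a nonlinear output map.}
\label{tab:compare}
\smallskip
\small
\setlength{\tabcolsep}{4.5pt}
\begin{tabular}{lccccc}
\toprule
 & norm & width & depth & compositions & error\\
\midrule
\citet{zlz} & $L^p$ & $69d+48$ & $5$ & $3r+1$ & $6\sqrt d\,\omega_f(h)$\\
\citet{zlz} & $L^\infty$ & $4^{d+5}d$ & $3+2d$ & $3r+2d-1$ & $6\sqrt d\,\omega_f(h)$\\
\citet{liang} & $L^\infty$ & $108d+42$ & $8+\lceil\log_2 d\rceil$ & $r$ & $C\sqrt d\,h$\\
\citet{huang} & $L^\infty$ & $d+42$ & $1$ & $r$ & $C_d\big(Mh+\omega_f(h)\big)$\\
Theorem~\ref{thm:main} & $L^\infty$ & $10d+13$ & $1$ & $r+1$ & $6\sqrt d\,\omega_f(h)$\\
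\bottomrule
\end{tabular}
\end{table}

\subsection{Discussion from an Approximation Perspective}

Recovering a function as a supremum of its values minus a distance penalty goes back to the extension formula of \citet{mcshane}. Running maxima were used to build narrow ReLU networks by \citet{hanin} and \citet{haninsellke}. Describing a function by the bounded increments of its rounded values is a classical device in metric entropy \citep{kt}. \citet{yarotsky} and \citet{shen} combined this device with the bit extraction method of \citet{bartlett}, and \citet{zlz} did so with a repeated block. Finally, base-$4$ expansions with gaps, whose leading digit can be read exactly by a continuous piecewise linear function, were used by \citet{siegelmann}.

\section{Ideas for Proving Theorem~\ref{thm:main}}
\label{sec:ideas}

Let $K=\lfloor r^{1/d}\rfloor$, and cover $[0,1]^d$ by the closed cubes $(\bmbeta+[0,1]^d)/K$ with $\bmbeta\in\{0,\dots,K-1\}^d$. There are $K^d\le r$ of them. The construction has three steps. We approximate $f$ by a maximum of translates of one function $\psi$, with one translate per cube. We then build a block that maximizes $\psi$ along a prescribed walk. Lastly, we arrange the translates into such a walk.

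\medskip
\noindent\textbf{Step 1}: Approximating $f$ by a maximum.
\smallskip

For $\bmu\in\R^d$ and $y\in\R$, put
\begin{equation}
\label{eq:psi}
D(\bmu)\coloneqq\sum_{i=1}^d\big(\sigma(-u_i)+\sigma(u_i-1)\big)
\qquad\text{and}\qquad
\psi(\bmu,y)\coloneqq y-D(\bmu).
\end{equation}
The number $D(\bmu)$ is the $\ell^1$-distance from $\bmu$ to $[0,1]^d$. Thus $\bmx\mapsto\psi(K\bmx-\bmbeta,y)$ equals $y$ on the cube with index $\bmbeta$ and decreases away from it. The flat top is what keeps the constant in the next proposition independent of $d$. The pointed penalty $\|\bmu\|_1$ would cost up to $d$ inside the cube itself.

\begin{proposition}
\label{prop:max}
Let $f\in C([0,1]^d)$ and $K\in\N^+$, and suppose that $\eps\coloneqq\omega_f(\sqrt d/K)>0$. Set $y_\bmbeta\coloneqq\lfloor f(\bmbeta/K)/\eps\rfloor$ for $\bmbeta\in\{0,\dots,K-1\}^d$. Then
\[
\Big|\,\eps\max_{\bmbeta}\psi(K\bmx-\bmbeta,\,y_\bmbeta)-f(\bmx)\Big|\le 2\eps
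\quad\text{for all }\bmx\in[0,1]^d.
\]
\end{proposition}

The cube containing $\bmx$ makes the maximum large enough, and the penalty prevents any other cube from making it too large. The two estimates are in Appendix~\ref{app:max}.

\medskip
\noindent\textbf{Step 2}: Constructing $\bmg$.
\smallskip

The function
\begin{equation}
\label{eq:rho}
\rho(t)\coloneqq\sigma(3t-1)-\sigma(3t-2)-\sigma(-3t-1)+\sigma(-3t-2)
\end{equation}
equals $-1$ for $t\le-\frac23$, equals $0$ for $|t|\le\frac13$, and equals $1$ for $t\ge\frac23$. We apply it to vectors entrywise. For $\bmz,\bmt\in\R^{d+1}$ and $c,m\in\R$, define
\begin{equation}
\label{eq:g}
\boxed{\ \bmg(\bmz,\bmt,c,m)\coloneqq\Big(\bmz+\rho(\bmt),\quad 4\bmt-4\rho(\bmt),\quad \psi(\bmz),\quad m+\sigma(c-m)\Big).\ }
\end{equation}
Here $\bmz$ is the position of a walk, and the base-$4$ digits of $\bmt$ are its future steps. The coordinate $c$ holds the latest value of $\psi$. The coordinate $m$ holds the maximum of the earlier values, because $m+\sigma(c-m)=\max\{m,c\}$.

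\begin{proposition}
\label{prop:walk}
The map $\bmg$ belongs to $\nn{10d+13}{1}{2d+4}{2d+4}$. Let $\bmz_0,\bmz_1,\ldots\in\R^{d+1}$ have steps $\bms_k\coloneqq\bmz_{k+1}-\bmz_k\in\{-1,0,1\}^{d+1}$, and set $\bmt_0\coloneqq\sum_{j\ge0}4^{-j}\bms_j$. Then, for all $\mu\in\R$ and $n\ge2$, the last coordinate of $\bmg^{\circ n}(\bmz_0,\bmt_0,\mu,\mu)$ is
\[
\max\big\{\mu,\ \psi(\bmz_0),\ \dots,\ \psi(\bmz_{n-2})\big\}.
\]
\end{proposition}

The proof is a direct substitution, carried out in Appendix~\ref{app:walk}.

\medskip
\noindent\textbf{Step 3}: Choosing the walk.
\smallskip

List the indices $\bmbeta$ in snake order, so that consecutive ones are neighbors in the grid. The integers $y_\bmbeta$ at neighbors differ by at most $1$. Hence the points $(K\bmx-\bmbeta,y_\bmbeta)$ form a walk to which Proposition~\ref{prop:walk} applies. Its starting point is affine in $\bmx$, and its steps do not depend on $\bmx$. The whole initial state is therefore an affine function of $\bmx$, which we take as $\bmcalL_1$. Appendix~\ref{app:main} gives the details.

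\section{Conclusion}
\label{sec:conclusion}

Both approximation theorems of \citet{zlz} follow, with their stated constants, from iterating the single map in Equation~\eqref{eq:g}. The uniform estimate needs no separate argument, and it holds with one hidden layer whose width is linear in $d$. The target function and the accuracy enter only through the two affine maps.

Like the original construction, ours assumes exact arithmetic: each entry of $\bmt_0$ carries up to $r$ digits in base $4$, and an error in it is amplified by the iteration. The theorem is thus a statement about expressive power, and it says nothing about whether training finds these parameters.

\appendix

\section{Proofs of Theorems~\ref{thm:zlz} and \ref{thm:main}}
\label{app:main}

We will use the elementary inequality
\begin{equation}
\label{eq:omega}
\omega_f(\lambda\delta)\le(1+\lambda)\,\omega_f(\delta)\qquad\text{for }\lambda,\delta\ge0.
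\end{equation}
It holds because a segment in $[0,1]^d$ of length at most $\lambda\delta$ splits into $\lfloor\lambda\rfloor+1$ pieces of length at most $\delta$.

\subsection{Proof of Theorem~\ref{thm:zlz} with Theorem~\ref{thm:main}}

\begin{proof}
Both $3r+1$ and $3r+2d-1$ are at least $r+1$. Moreover,
\[
10d+13\le69d+48\le4^{d+5}d
\qquad\text{and}\qquad
2d+4\le5d+5\le\widetilde d.
\]
To reach the required state dimension, add coordinates that $\bmcalL_1$ and $\bmg$ set to zero and that $\bmg$ and $\calL_2$ do not read. This changes neither the hidden layer nor the function computed, so Theorem~\ref{thm:main} gives part (ii). It also gives part (i), since the $L^p$-norm on $[0,1]^d$ is at most the uniform norm.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:main} with Propositions~\ref{prop:max} and \ref{prop:walk}}

\begin{proof}
Let $\bmg$ be given by Equation~\eqref{eq:g}. Set $K=\lfloor r^{1/d}\rfloor$ and $\eps=\omega_f(\sqrt d/K)$. If $\eps=0$, then $f$ is constant by \eqref{eq:omega}, and a constant $\calL_2$ suffices. So assume $\eps>0$, and let $y_\bmbeta$ be as in Proposition~\ref{prop:max}.

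Enumerate $\{0,\dots,K-1\}^d$ as $\bmbeta_0,\dots,\bmbeta_{K^d-1}$ so that consecutive points are at distance $1$. Such an order exists by induction on $d$: take the $K$ values of the last coordinate in increasing order, and traverse the corresponding slices in the $(d-1)$-dimensional order, alternately forwards and backwards. Put $\bmbeta_k=\bmbeta_{K^d-1}$ for $k\ge K^d$, and define
\[
\bmz_k(\bmx)\coloneqq\big(K\bmx-\bmbeta_k,\ y_{\bmbeta_k}\big)\qquad\text{for }k\ge0.
\]
Since $|f(\bmbeta_{k+1}/K)-f(\bmbeta_k/K)|\le\omega_f(1/K)\le\eps$, the integers $y_{\bmbeta_{k+1}}$ and $y_{\bmbeta_k}$ differ by at most $1$. Hence the steps $\bms_k=\bmz_{k+1}(\bmx)-\bmz_k(\bmx)$ lie in $\{-1,0,1\}^{d+1}$, and they do not depend on $\bmx$. With $\mu=\min_\bmbeta y_\bmbeta$, we may therefore define affine maps by
\[
\bmcalL_1(\bmx)\coloneqq\Big(\bmz_0(\bmx),\ \sum_{j\ge0}4^{-j}\bms_j,\ \mu,\ \mu\Big)
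\qquad\text{and}\qquad
\calL_2(\bmz,\bmt,c,m)\coloneqq\eps m.
\]

Let $\bmx\in[0,1]^d$ and $n\ge r+1$. Then $n-2\ge K^d-1$, so every index occurs among $\bmbeta_0,\dots,\bmbeta_{n-2}$. For a cube containing $\bmx$, we have $\psi(K\bmx-\bmbeta,y_\bmbeta)=y_\bmbeta\ge\mu$, so $\mu$ can be dropped from the maximum in Proposition~\ref{prop:walk}. This gives
\[
\calL_2\circ\bmg^{\circ n}\circ\bmcalL_1(\bmx)=\eps\max_\bmbeta\psi(K\bmx-\bmbeta,\,y_\bmbeta).
\]
By Proposition~\ref{prop:max}, the right-hand side is within $2\eps$ of $f(\bmx)$. Finally, $K\ge r^{1/d}/2$ and \eqref{eq:omega} yield
\[
2\eps\le2\,\omega_f\big(2\sqrt d\,r^{-1/d}\big)\le2\big(1+2\sqrt d\big)\,\omega_f(r^{-1/d})\le6\sqrt d\,\omega_f(r^{-1/d}).\qedhere
\]
\end{proof}

\section{Proof of Proposition~\ref{prop:max}}
\label{app:max}

\begin{proof}
Fix $\bmx\in[0,1]^d$. For the lower bound, choose $\bmbeta$ with $\bmu=K\bmx-\bmbeta\in[0,1]^d$. Then $D(\bmu)=0$ and $\|\bmx-\bmbeta/K\|_2\le\sqrt d/K$, so
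\[
\eps\,\psi(\bmu,y_\bmbeta)=\eps y_\bmbeta\ge f(\bmbeta/K)-\eps\ge f(\bmx)-2\eps.
\]

For the upper bound, take any $\bmbeta$ and again write $\bmu=K\bmx-\bmbeta$. Clipping the entries of $\bmu$ to $[0,1]$ gives a point $\bmv\in[0,1]^d$ with $\|\bmu-\bmv\|_1=D(\bmu)$. Hence
\[
\|\bmx-\bmbeta/K\|_2=\frac{\|\bmu\|_2}{K}\le\frac{\|\bmv\|_2+\|\bmu-\bmv\|_1}{K}\le\big(1+D(\bmu)\big)\frac{\sqrt d}{K}.
\]
By \eqref{eq:omega}, we get $\eps y_\bmbeta\le f(\bmbeta/K)\le f(\bmx)+\big(2+D(\bmu)\big)\eps$. That is, $\eps\,\psi(\bmu,y_\bmbeta)\le f(\bmx)+2\eps$.
\end{proof}

\section{Proof of Proposition~\ref{prop:walk}}
\label{app:walk}

\begin{proof}
By Equations~\eqref{eq:psi}--\eqref{eq:g}, the outputs of $\bmg$ are linear combinations of its $2d+4$ inputs and of $6d+5$ ReLUs of affine functions of these inputs. Of the latter, $4(d+1)$ occur in $\rho(\bmt)$, $2d$ occur in $\psi(\bmz)$, and the last is $\sigma(c-m)$. Writing each input $\xi$ as $\sigma(\xi)-\sigma(-\xi)$, we obtain one hidden layer with $2(2d+4)+6d+5=10d+13$ neurons.

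Next, put $\bmt_k=\sum_{j\ge0}4^{-j}\bms_{k+j}$. Then $\|\bmt_k-\bms_k\|_\infty\le\sum_{j\ge1}4^{-j}=\frac13$, so $\rho(\bmt_k)=\bms_k$. Also $4(\bmt_k-\bms_k)=\bmt_{k+1}$. Therefore, for all $k\ge0$ and $c,m\in\R$,
\[
\bmg(\bmz_k,\bmt_k,c,m)=\big(\bmz_{k+1},\ \bmt_{k+1},\ \psi(\bmz_k),\ \max\{m,c\}\big).
\]
The first iterate of $(\bmz_0,\bmt_0,\mu,\mu)$ is thus $(\bmz_1,\bmt_1,\psi(\bmz_0),\mu)$. By induction, for $n\ge2$,
\[
\bmg^{\circ n}(\bmz_0,\bmt_0,\mu,\mu)=\Big(\bmz_n,\ \bmt_n,\ \psi(\bmz_{n-1}),\ \max\big\{\mu,\psi(\bmz_0),\dots,\psi(\bmz_{n-2})\big\}\Big).\qedhere
\]
\end{proof}

\end{document}
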